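# Limits of learning deterministic stream X-machines from queries without output-distinguishability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ipate, Gheorghe and Lefticaru learn deterministic stream X-machines from value and equivalence queries, assuming that the type (the known set of processing functions over a finite memory) is output-distinguishable. This paper investigates how far that assumption can be weakened when, as in their work, conjectures must be machines of the given type. Every fixed type of bounded ambiguity is shown to be learnable in polynomial time, whereas one type of linear ambiguity, with three memory values, needs exponentially many queries. The main result is that no decidable condition captures the types learnable with polynomially many queries: they form a $\Sigma^0_2$-complete set. It is even undecidable whether the $n$-state machines of a type can be learned with $O(n)$ queries or need $2^{n^{1/2-o(1)}}$, given that one of the two holds. Both undecidability results apply to types of total functions in which a single pair of functions violates output-distinguishability. The query lower bounds are unconditional and allow randomised learners and conjectures of any size.

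*Keywords:* learning from queries, X-machines, output-distinguishability, ambiguity, probabilistic automata, undecidability

## 1. Introduction

Angluin's algorithm [1] infers a finite automaton from polynomially many queries. For systems that process data, a more natural model is the *stream X-machine* (*SXM*, for short) [2], an automaton whose transitions are labelled by functions acting on a memory. The set of these functions is the *type* of the machine. In a learning task it represents known components, and the unknown is the control that calls them.

Ipate, Gheorghe and Lefticaru [3] reduce the learning of deterministic SXMs with finite memory to the learning of separating automata [4], and show how to keep the conjectures deterministic. Their reduction needs the type to be *output-distinguishable*, so that each output identifies the function that produced it. Without this condition the observation table cannot be filled in. The condition comes from testing theory, and it is natural to look for the weakest condition that still permits efficient learning.

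We give two answers, both for conjectures of the given type. The first concerns the *ambiguity* of a type, the number of function sequences that can explain one observed run. Output-distinguishability forces ambiguity one. We show that any constant bound suffices for learning a fixed type in polynomial time, and that linear ambiguity, the slowest possible unbounded growth, does not.

The second and main answer is that the weakest condition is undecidable. The types learnable with polynomially many queries form a $\Sigma^0_2$-complete set. Moreover, every decidable sufficient condition excludes some type that is learnable with linearly many queries. These statements survive when only two processing functions can be confused.

To our knowledge, neither question has been treated before. Work on separating automata [4, 5] assumes a teacher who answers in the alphabet of the unknown automaton. Recent inference of extended state machines assumes observable registers [6], and gray-box learning [7] concerns a component whose inputs are produced by a known machine. Undecidability of learnability was shown by Schaefer [8] and Caro [9], in other learning models and for classes described by Turing machines. Here a class is described by finite tables, all its members are finite-state, and it can always be learned by enumeration. Only the cost is undecidable.

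Several tools are borrowed. The adversary argument is Angluin's [10, 11], and the use of small test sets to reject unrealizable conjectures goes back to [12, 13]. Section 5 uses the subset construction for games of incomplete information [14]. Section 7 uses a variant of known amplification constructions for probabilistic automata [15, 16], whose speed of convergence is studied in [17]. We need explicit bounds on that speed in both directions.

Sections 2 and 3 fix the notation and the learning model. Section 4 gives the example of linear ambiguity, and section 5 treats bounded ambiguity. Section 6 turns acceptance probabilities into query complexities, and section 7 derives the undecidability results. Section 8 concludes.

## 2. Preliminaries

The empty sequence is $\epsilon$, and logarithms are to base 2. Two partial functions *agree* on an argument if both are undefined there or both have the same value. Otherwise they *differ* on it.

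**Definition 2.1.** A *type* consists of finite sets $\Sigma$ (inputs), $\Gamma$ (outputs) and $Mem$ (memory), an initial value $m_0\in Mem$, and a set $\Phi$ of partial functions $Mem\times\Sigma\to\Gamma\times Mem$, given by tables. We denote the whole type by $\Phi$.

For $p\in\Phi^*$, we write $\|p\|(m,s)=(g,m')$ if applying the functions of $p$ in turn, from memory $m$ and to the successive symbols of $s$, produces the outputs $g$ and leaves memory $m'$. We say that $s$ *triggers* $p$ if $\|p\|(m_0,s)$ is defined.

**Definition 2.2.** A *deterministic SXM* (*DSXM*) of type $\Phi$ is a triple $Z=(Q,h,q_0)$, with finite state set $Q$, initial state $q_0$ and partial next-state function $h:Q\times\Phi\to Q$, in which distinct functions leaving the same state have disjoint domains. The set of label sequences of paths from $q_0$ is denoted by $L_Z$. The machine computes the partial function $f_Z$ given by $f_Z(s)=g$ if $\|p\|(m_0,s)=(g,m)$ for some $p\in L_Z$ and $m\in Mem$.

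By determinism, an input sequence triggers at most one member of $L_Z$.

**Definition 2.3.** Two distinct functions are *confusable* if they give the same output on some pair $(m,\sigma)$. A type is *output-distinguishable* if it has no confusable functions.

## 3. Background - queries and probabilistic automata

We use the queries of [3]. The learner knows $\Phi$, and the target $Z$ is an unknown DSXM of this type.

- A *value query* $s\in\Sigma^*$ returns $f_Z(s)$ or "undefined".
- An *equivalence query* submits a DSXM $Z'$ of type $\Phi$, of any size. The oracle answers "yes" if $f_{Z'}=f_Z$, and otherwise returns a sequence on which they differ.

As in [1], the cost may depend on the length of the counterexamples.

**Definition 3.1.** $\Phi$ is *learnable* if there are a deterministic learner and a polynomial $\pi$ such that, for every $n$-state target and every oracle, the learner eventually receives "yes" and, at every moment, has asked at most $\pi(n+\ell)$ queries. Here $\ell$ is the length of the longest counterexample received so far.

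**Definition 3.2.** $\Phi$ is *$q$-hard at size $n$* if, for every learner, possibly randomised, there are a target with at most $n$ states and an oracle with the following property. With probability at least $1/2$, none of the first $\lfloor q\rfloor$ queries is answered by "yes" or by a counterexample longer than $n$.

A learnable type is not $(\pi(2n)+1)$-hard at size $n$, where we take $\pi$ increasing. Thus superpolynomial hardness excludes learnability. Our lower bounds use the following form of the argument of [10, 11].

**Lemma 3.1.** *Let $\mathcal Z$ be a finite non-empty family of DSXMs of type $\Phi$ with at most $n$ states, let $f:\Sigma^*\to\Gamma^*$ be a partial function, and let $\eta>0$. Suppose that*

1. *every DSXM of type $\Phi$ differs from $f$ on a sequence of length at most $n$;*
2. *on each input sequence, at most a fraction $\eta$ of $\mathcal Z$ differs from $f$.*

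*Then $\Phi$ is $1/(2\eta)$-hard at size $n$.*

PROOF. For each conjecture $Z'$, fix a sequence $s(Z')$ given by (1). The oracle returns $s(Z')$ whenever this is a counterexample.

Fix the learner's random choices and imagine the run in which value queries are answered by $f$ and each conjecture $Z'$ by $s(Z')$. Each of the first $q=\lfloor 1/(2\eta)\rfloor$ queries involves one input sequence. If the target agrees with $f$ on these sequences, the real run begins like the imagined one. By (2), this holds for a fraction at least $1-q\eta\ge 1/2$ of $\mathcal Z$. Averaging over the random choices gives the required target. ∎

We also use three published results. The first is the Mealy machine version of Angluin's algorithm.

**Theorem 3.1** ([1, 18]). *Over fixed alphabets, a complete $N$-state Mealy machine can be learned from output queries and equivalence queries whose conjectures are Mealy machines with at most $N$ states. At every moment, the time spent is polynomial in $N$ and the length of the longest counterexample received.*

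**Note 3.1.** A DSXM is a partial Mealy machine on $Q\times Mem$. If arbitrary Mealy machines were allowed as conjectures, every type would therefore be easy. Our lower bounds concern the task of [3], which is to find a control for the given functions.

The *value* of a probabilistic finite automaton is the supremum of its acceptance probabilities over all words. All transition probabilities are taken to be rational.

**Theorem 3.2.**

1. *It is undecidable whether a probabilistic automaton has value greater than $1/2$* ([15]; see [19, Theorem 1] for a full proof and the earlier history).
2. *The set of probabilistic automata of value less than $1$, that is, for which the cut-point $1$ is isolated, is $\Sigma^0_2$-complete* [20].

## 4. Motivation - dropping output-distinguishability

**Definition 4.1.** A sequence $p\in\Phi^*$ *explains* $(s,g)$ *from* $m$ if $\|p\|(m,s)=(g,m')$ for some $m'$. The *ambiguity* $amb_\Phi(t)$ is the largest number of explanations from $m_0$ of a pair $(s,g)$ with $|s|\le t$.

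Output-distinguishable types have ambiguity one. Bounded ambiguity is more permissive. For instance, it allows functions that can only be identified from the outputs of the next few steps.

**Note 4.1.** Explanations are the runs of a nondeterministic automaton over $\Sigma\times\Gamma$ whose states, all final, record the memory and the last function applied. By [21], it is decidable in polynomial time whether $amb_\Phi$ is bounded, and if it is not, then $amb_\Phi(t)=\Omega(t)$.

This slowest unbounded growth can already prevent learning.

**Example 4.1.** Let $\Sigma=\{0,1,z\}$, $\Gamma=\{\diamond,+,-\}$, $Mem=\{live,safe,end\}$ and $m_0=live$. The six functions $\alpha_0,\alpha_1,\beta_0,\beta_1,\tau,\omega$ are defined only at the following arguments, where $b\in\{0,1\}$ and $\sigma\in\Sigma$:

$$
\begin{array}{ll}
\alpha_b(live,b)=(\diamond,live), & \alpha_b(live,z)=(\diamond,end),\\
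\beta_b(live,b)=(\diamond,safe), & \\
\tau(safe,b)=(\diamond,safe), & \tau(safe,z)=(\diamond,end),\\
\omega(live,\sigma)=(+,end), & \omega(safe,\sigma)=(-,end).
\end{array}
$$

An explanation of a given pair that contains some $\beta_b$ is determined by the position of that function. At most two explanations contain none. Hence $amb_\Phi(t)\le t+2$.

**Theorem 4.1.** *For every $k\ge1$, the type of Example 4.1 is $2^{k-1}$-hard at size $2k$.*

PROOF. Let $f$ be defined on the sequences $s$ of length at most $k+1$ in which $z$ occurs at most in the last position. Put $f(s)=\diamond^{|s|}$ if $|s|\le k$, and $f(s)=\diamond^k{-}$ if $|s|=k+1$.

For $c\in\{0,1\}^k$, let $Z_c$ have states $u_0,\dots,u_k,v_1,\dots,v_k$, where $u_k=v_k$ and $u_0$ is initial. Its transitions are

$$h(u_{i-1},\alpha_{c_i})=u_i,\qquad h(u_{i-1},\beta_{1-c_i})=v_i\qquad(1\le i\le k),$$

together with $h(v_i,\tau)=v_{i+1}$ for $1\le i<k$ and $h(u_k,\omega)=u_k$. This machine is deterministic, has $2k$ states, and differs from $f$ only on the sequences $c\sigma$, $\sigma\in\Sigma$. So condition (2) of Lemma 3.1 holds with $\eta=2^{-k}$.

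For condition (1), suppose that a DSXM agrees with $f$ up to length $k+1$. Let $s\in\{0,1\}^j$, $j<k$, leave its memory at $live$. As $f(sz)$ ends in $\diamond$, some $\alpha_b$ leaves the state reached, and so $sb$ also leaves the memory at $live$. Starting from $\epsilon$, we obtain such a sequence $s$ of length $k$. But $f(s0)$ ends in $-$, which no function outputs from $live$. This is a contradiction. ∎

## 5. Types of bounded ambiguity

In Theorem 4.1, no DSXM computes $f$, but exponentially many tests are needed to expose this. We show that bounded ambiguity rules out this situation.

Fix a type with $amb_\Phi(t)\le K$ for all $t$. Polynomials in this section depend on the type. Let $H$ be a partial Mealy machine with state set $X$ and initial state $x_0$, computing the partial function $f_H$. Put $N=|X|$. We assume that $H$ is *reduced*, meaning that distinct states compute distinct partial functions.

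**Definition 5.1.** A *view* is a set $B\subseteq Mem\times X$. It is *functional* if no memory value is paired with two states. A *menu* of $B$ is a set $\Psi\subseteq\Phi$, possibly empty, of functions with pairwise disjoint domains such that:

- **(M1)** each $\phi\in\Psi$ is defined at $(m,\sigma)$ for some $(m,x)\in B$ and some $\sigma$;
- **(M2)** for all $(m,x)\in B$, $\sigma$ and $\gamma$, the machine $H$ has a transition $\sigma/\gamma$ from $x$ if and only if some $\phi\in\Psi$ outputs $\gamma$ at $(m,\sigma)$.

The view $B\phi$ consists of all $(m',x')$ such that $\phi(m,\sigma)=(\gamma,m')$ and $x\xrightarrow{\sigma/\gamma}x'$ for some $(m,x)\in B$, $\sigma$ and $\gamma$.

We assign *ranks* to some views. Non-functional views have rank $0$. At step $j=1,2,\dots$, a view without a rank receives rank $j$ if each of its menus contains some $\phi$ for which $B\phi$ has rank less than $j$. There are $(N+1)^{|Mem|}$ functional views. This number bounds the ranks, and the ranks of the functional views can be computed in polynomial time.

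**Definition 5.2.** The sequence $\epsilon$ is *admissible*, with view $B_\epsilon=\{(m_0,x_0)\}$. If $p$ is admissible, $B_p$ is functional and $\phi$ lies in a menu of $B_p$, then $p\phi$ is admissible, with $B_{p\phi}=B_p\phi$.

An admissible $p$ is *open* if $B_p$ is functional and, for every $(m,x)\in B_p$, every pair of input and output sequences of $H$ from $x$ has an explanation from $m$.

Induction using (M1) and (M2) gives the following facts for admissible $p$. The view $B_p$ is non-empty. If $\|p\|(m_0,s)=(g,m)$, then $H$ outputs $g$ on $s$ and reaches a state $x$ with $(m,x)\in B_p$. Every pair in $B_p$ arises from such an $s$, which we call its *witness*. Witnesses can be computed along with the views.

**Lemma 5.1.** *Let $p$ be admissible but not open. In time polynomial in $N+|p|$, one can find at most two sequences such that every DSXM $Z$ with $p\in L_Z$ differs from $H$ on one of them.*

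PROOF. Suppose that $(m,x),(m,x')\in B_p$ with $x\ne x'$, and let $s,s'$ be their witnesses. Choose $e$ of length at most $N$ distinguishing $x$ from $x'$. The machine $Z$ has the same state and memory after $s$ as after $s'$. So it differs from $H$ on $se$ or on $s'e$.

Otherwise, for some $(m,x)\in B_p$ with witness $s$, a pair $(e,g)$ of $H$ from $x$ has no explanation from $m$. Then $Z$ differs from $H$ on $se$. A breadth-first search in $X\times2^{Mem}$, tracking the state of $H$ and the memory values reached by explanations, finds such an $e$ if one exists. The same search decides openness. ∎

**Lemma 5.2.** *In time polynomial in $N$, one can construct either a DSXM computing $f_H$, or a set $T\subseteq\Sigma^*$ such that every DSXM of type $\Phi$ differs from $H$ on a member of $T$.*

PROOF. Suppose first that $B_\epsilon$ has no rank. Every unranked view $B$ has a menu all of whose members $\phi$ lead to unranked views. Choose one such menu and put $h(B,\phi)=B\phi$ for its members. This defines a DSXM on the unranked views, with initial state $B_\epsilon$. Along any run, its memory and the state of $H$ form a pair of the current view. By (M2), it computes $f_H$.

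Now suppose that $B_\epsilon$ has a rank. If $\epsilon$ is not open, Lemma 5.1 supplies $T$. Otherwise we build a tree, rooted at $\epsilon$, of open sequences with ranked views.

*The tree.* At a node $p$, call a menu $\Psi$ of $B_p$ *open* if $p\phi$ is open for all $\phi\in\Psi$. Let $C(p)$ be the set of functions $\phi$ that lie in an open menu and for which $B_{p\phi}$ has smaller rank than $B_p$. Every open menu meets $C(p)$.

If some $\phi\in C(p)$ belongs to all open menus, make one such $p\phi$ the only child of $p$. Otherwise the children are all the $p\phi$ with $\phi\in C(p)$, and we call $p$ a *fork*. In both cases, every open menu contains the last function of a child. Ranks decrease along branches, so the depth is at most $(N+1)^{|Mem|}$.

*The tests.* For each node $p$, put into $T$:

- the sequences $s\sigma$, for every $\sigma\in\Sigma$ and one witness $s$ of each pair in $B_p$;
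- the sequences given by Lemma 5.1 for each admissible $p\phi$ that is not open.

Suppose that a DSXM $Z$ agrees with $H$ on $T$, and let $p\in L_Z$ be a node. Let $\Psi$ consist of the functions $\phi$ that satisfy (M1) for $B_p$ and have $p\phi\in L_Z$. Their domains are disjoint because $Z$ is deterministic. The first group of tests gives (M2), and the second shows that the menu $\Psi$ is open. Hence $p$ has a child in $L_Z$. Since $\epsilon\in L_Z$, the tree has an infinite branch, which is impossible. So $T$ has the required property.

*The size of the tree.* Let $p=\phi_1\dots\phi_j$ be a node. Take $s=\sigma_1\dots\sigma_j$ triggering $p$, with output $g=f_H(s)$. Suppose that $p_i=\phi_1\dots\phi_i$, $i<j$, is a fork. Then some open menu $\Psi$ at $p_i$ omits $\phi_{i+1}$.

Apply (M2) to the pair reached after $\sigma_1\dots\sigma_i$. It gives $\phi'\in\Psi$ that produces the next symbol of $g$ on input $\sigma_{i+1}$. As $p_i\phi'$ is open, the rest of $(s,g)$ has an explanation from the resulting memory. Thus $(s,g)$ has an explanation that first departs from $p$ at position $i+1$.

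Distinct forks give distinct explanations, and $p$ is one more. Therefore at most $K-1$ proper prefixes of $p$ are forks. Each level of the tree consequently has at most $|\Phi|^{K-1}$ nodes, and the construction takes polynomial time. ∎

**Theorem 5.1.** *Every fixed type of bounded ambiguity is learnable, by a deterministic learner running in time polynomial in $n+\ell$.*

PROOF. Complete the target to a Mealy machine with at most $n|Mem|+1$ states, which emits a new error symbol from the first undefined step onwards. Run the algorithm of Theorem 3.1 on this machine. An output query is answered by value queries on its prefixes.

From each Mealy conjecture, delete the transitions that emit the error symbol, and reduce the result to obtain $H$. Any sequence on which $f_H$ and $f_Z$ differ is a counterexample to that conjecture.

Apply Lemma 5.2. If it returns a DSXM, submit it to the oracle, which either accepts or gives such a sequence. If it returns $T$, value queries on $T$ find such a sequence, because the target is a DSXM. The counterexamples found in $T$ have length polynomial in $n$, so Theorem 3.1 gives termination and the time bound. ∎

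The machine returned need not be minimal. A minimal one can then be found by exhaustive search, without further queries.

## 6. Types built from coin automata

We now construct types whose query complexity is governed by the acceptance probabilities of a probabilistic automaton. It is convenient to make the coin tosses explicit.

**Definition 6.1.** A *coin automaton* $\mathcal A=(A,V,\delta,v_0,F)$ is a complete deterministic finite automaton over $A\cup\{0,1\}$, with state set $V$, where the set $A$ of *letters* is disjoint from $\{0,1\}$.

A *pattern* is a word $w$ over $A\cup\{\diamond\}$. If $\diamond$ occurs $k$ times in $w$ and $x\in\{0,1\}^k$, then $w[x]$ is obtained by replacing these occurrences by the bits of $x$. Let $P_{\mathcal A}(w)$ be the fraction of vectors $x$ for which $w[x]$ is accepted. Put

$$val(\mathcal A)=\sup_w P_{\mathcal A}(w),\qquad D_{\mathcal A}(n)=\max\{1/P_{\mathcal A}(w)\ :\ |w|<n,\ P_{\mathcal A}(w)>0\},$$

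with $D_{\mathcal A}(n)=1$ if the set is empty.

**Lemma 6.1.** *From a probabilistic automaton one can compute a coin automaton of the same value.*

PROOF. Let $r$ be a common denominator of the probabilities, and take $b\ge1$ with $2^b\ge r$. A random choice is due at the start and after each letter. To make it, the coin automaton reads groups of $b$ bits until one encodes a number below $r$, and this number determines the choice. Further bits before the next letter are ignored. The word is rejected if a letter or its end arrives while a choice is pending.

The acceptance probability of a pattern is that of its sequence of letters in the original automaton, multiplied by the probability that all choices are completed. Inserting enough symbols $\diamond$ brings the second factor arbitrarily close to $1$. ∎

In the next definition, each coin is the exclusive or of a bit supplied by the learner and a bit hidden in the control. Either side can make the coin uniform on its own, a familiar device in game theory.

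**Definition 6.2.** The type $\Phi(\mathcal A)$ has

$$\Sigma=\{0,1\}\times\{0,1,*\},\qquad \Gamma=A\cup\{\diamond,+,-\},\qquad Mem=V\cup\{\bot\},\qquad m_0=v_0.$$

Extend $\delta$ by $\delta(\bot,\cdot)=\bot$. The functions, for $a\in A$ and $c\in\{0,1\}$, are

$$\phi_a(v,\sigma)=(a,\delta(v,a)),$$

$$\psi_c(v,(x,y))=\begin{cases}(\diamond,\delta(v,x\oplus c))&\text{if }y\ne c,\\(\diamond,\bot)&\text{if }y=c,\end{cases}\qquad
\phi_\dashv(v,\sigma)=\begin{cases}(+,\bot)&\text{if }v\in F,\\(-,\bot)&\text{otherwise.}\end{cases}$$

All these functions are total, and $\psi_0,\psi_1$ are the only confusable pair. In particular, every function sequence can be triggered, so the "don't care" sequences of [3] do not arise.

Totality implies that a DSXM of this type has at most one transition from each state. Thus $L_Z$ is the set of prefixes of a single finite or ultimately periodic word. Replacing $\phi_a$, $\psi_c$ and $\phi_\dashv$ in this word by $a$, $\diamond$ and $\dashv$ gives the *shape* of $Z$.

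If $Z$ has $n$ states and its shape contains $\dashv$, then the shape begins with $w{\dashv}$ for a pattern $w$ with $|w|<n$. The indices of the functions $\psi_c$ before the first $\dashv$ form the *key* $c\in\{0,1\}^k$.

**Note 6.1.** The value $f_Z(s)$ is defined exactly when the shape has at least $|s|$ symbols. It is then the prefix of the shape of length $|s|$, with each $\dashv$ replaced by a sign. Only the first sign can be $+$. If $(x_i,y_i)$ is the input at the $i$-th $\diamond$ of $w$, that sign is $+$ exactly when

$$w[x\oplus c]\text{ is accepted, and } y_i\ne c_i\text{ for all }i.\tag{1}$$

So $f_Z$ is determined by the shape and the key. The shape alone suffices if it contains no $\dashv$ or if $P_{\mathcal A}(w)=0$.

**Theorem 6.1.** *Fix a coin automaton $\mathcal A$ and write $D=D_{\mathcal A}$.*

1. *$\Phi(\mathcal A)$ is $D(n)/2$-hard at size $n$, for every $n$.*
2. *A randomised learner finds a minimal DSXM equivalent to any $n$-state target with at most $D(n)+n+O(\log n)$ expected queries, in expected time $D(n)n^{O(1)}$.*
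3. *A deterministic learner does so with $O(nD(n))$ queries.*

*Neither learner is told $n$ or reads the counterexamples. In particular, $\Phi(\mathcal A)$ is learnable if and only if $D$ is polynomially bounded.*

PROOF. (1) The claim is empty if $D(n)=1$. Otherwise take a pattern $w$ attaining $D(n)$, with $k$ symbols $\diamond$. For $c\in\{0,1\}^k$, let $Z_c$ have shape $w{\dashv}{\dashv}\cdots$ and key $c$. It needs $|w|+1\le n$ states. Let $f(s)$ be the prefix of length $|s|$ of $w{-}{-}\cdots$.

By condition (1) of Note 6.1, on any given input at most a fraction $P_{\mathcal A}(w)$ of the machines $Z_c$ differ from $f$.

A DSXM whose shape does not begin with $w{\dashv}$ differs from $f$ on every input of length $|w|+1$. If its shape does begin so and its key is $c'$, choose $x$ such that $w[x\oplus c']$ is accepted, and let all $y_i=*$. The machine then outputs $+$ at step $|w|+1$ and again differs from $f$. Lemma 3.1 applies with $\eta=1/D(n)$.

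(2) For $t=1,2,4,\dots$, the learner performs three steps.

- *Reading the shape.* Ask the value query $(0,*)^t$. A defined answer reveals the first $t$ symbols of the shape. Otherwise the shape is shorter than $t$, and binary search reveals all of it.
- *Finding the key.* This step is performed once, when a prefix $w{\dashv}$ with $w$ a pattern is first seen, and only if $P_{\mathcal A}(w)>0$. Ask queries of length $|w|+1$, with uniformly random $x$ and all $y_i=*$, until $+$ appears. Then, for each $i$, repeat the successful query with $y_i$ alone changed to $0$. The sign $+$ disappears exactly when $c_i=0$.
- *Conjecturing.* Submit a DSXM with the fewest states that fits the known prefix of the shape (or the whole shape, if known) and the key, if found.

Each random trial succeeds with probability $P_{\mathcal A}(w)$. So the key costs at most $D(n)+n$ expected queries.

Every conjecture has at most $n$ states, since the target fits the data. It can be found in polynomial time. Its graph is a path, possibly with one edge back from the last state, and for each such graph it suffices to check that positions using the same edge impose compatible labels.

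If the whole shape is known, the conjecture is correct by Note 6.1. Otherwise, once $t\ge2n$, both shapes are infinite and agree on their first $2n$ symbols. For each of them, the preperiod and period sum to at most $n$. Beyond the longer preperiod they thus agree for at least the sum of their periods, and so they are equal by the Fine–Wilf periodicity lemma. Any relevant key has been found by then, so the conjecture is again correct.

There are therefore $O(\log n)$ queries outside the search for the key. All the data were deduced from values of $f_Z$, so every DSXM computing $f_Z$ fits them. Hence the final conjecture is minimal.

(3) A random list of $\lceil (k+1)/P_{\mathcal A}(w)\rceil$ vectors $x$ fails for a given key with probability at most $e^{-(k+1)}$. There are $2^k$ keys, so some list succeeds for all of them. Find such a list by exhaustive search and use it in place of the random trials. ∎

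## 7. Undecidability of learnability

It remains to make the growth of $D_{\mathcal A}$ undecidable. We let an automaton compete against a fair coin.

**Definition 7.1.** Let $\mathcal A$ be a coin automaton, and let $\#$ and $\S$ be new letters. A *block* is a pattern $u\#\diamond$, where $u$ is a pattern of $\mathcal A$. A *round* is a non-empty sequence of blocks followed by $\S$. A pattern is *well formed* if it is a non-empty sequence of rounds.

The coin automaton $R(\mathcal A)$ runs $\mathcal A$ afresh on the part $u$ of each block. The bit following $\#$ is the *reference bit* of the block. A round is

- *lost* if all its reference bits are $1$;
- *won* if it is not lost and all its runs of $\mathcal A$ accept;
- *drawn* otherwise.

$R(\mathcal A)$ accepts exactly when the pattern is well formed, some round is not drawn, and the first such round is won.

This is a finite automaton, computable from $\mathcal A$. It stores a state of $\mathcal A$, two flags for the current round, its position in the format and the verdict. Write $E(w)=1-P_{R(\mathcal A)}(w)$ for its rejection probability.

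**Lemma 7.1.** *Let $d\ge1$ be real and suppose that $val(\mathcal A)\le2^{-1/d}$. Then $E(w)\ge2^{-d}n^{1-d}$ whenever $|w|<n$. In particular, $val(\mathcal A)\le1/2$ implies $val(R(\mathcal A))\le1/2$.*

PROOF. If $w$ is not well formed, $E(w)=1$. Otherwise let it have $t<n$ rounds, the $i$-th with $k_i$ blocks. That round is lost with probability $\lambda_i=2^{-k_i}$ and won with probability $\mu_i\le2^{-k_i/d}$. Hence $\lambda_i\ge\mu_i^d$.

Let $\rho_i$ be the probability that all earlier rounds are drawn. The rounds are independent, so the acceptance probability is $P=\sum_i\rho_i\mu_i$. By convexity,

$$E(w)\ \ge\ \sum_i\rho_i\lambda_i\ \ge\ \sum_i(\rho_i\mu_i)^d\ \ge\ t^{1-d}P^d.$$

This proves the bound if $P\ge1/2$. If $P<1/2$, then $E(w)>1/2$ and the bound also holds. The last assertion is the case $d=1$. ∎

**Lemma 7.2.** *Let $P_{\mathcal A}(u)\ge a>0$ and $k\ge1$. There is a pattern $w$ with*

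$$|w|\le2k^2a^{-k}(|u|+3)\qquad\text{and}\qquad 0<E(w)\le2(2a)^{-k}.$$

PROOF. Take $w=((u\#\diamond)^k\S)^t$ with $t=\lceil ka^{-k}\rceil\le2ka^{-k}$. This has the stated length. Each round is lost with probability $2^{-k}$, so $E(w)>0$.

Each round is not drawn with probability at least $a^k$. Summing a geometric series, the probability that the verdict is a loss is at most $2^{-k}/a^k$. The probability that all rounds are drawn is at most $(1-a^k)^t\le e^{-k}\le(2a)^{-k}$. Adding the two bounds completes the proof. ∎

Thus $R$ keeps a value of at most $1/2$ below that threshold and magnifies any advantage over it. Iterating $R$ speeds up the magnification. Let $\overline{\mathcal B}$ denote $\mathcal B$ with final and non-final states exchanged, so that $P_{\overline{\mathcal B}}=1-P_{\mathcal B}$.

**Theorem 7.1.** *From a probabilistic automaton one can compute a type, with six inputs, total functions and one confusable pair, that has the following properties.*

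1. *If the automaton has value at most $1/2$, the type is learnable with $O(n)$ queries. A randomised learner needs at most $n+O(\log n)$ expected queries and expected polynomial time.*
2. *Otherwise there is a constant $C$ such that the type is $2^{\sqrt n/(\log n)^C}$-hard at size $n$, for all large $n$.*

*Consequently, no algorithm distinguishes the two cases.*

PROOF. Let $\mathcal A_0$ be given by Lemma 6.1, and put $\mathcal A_{i+1}=R(\mathcal A_i)$, with new letters each time. The type is $\Phi(\overline{\mathcal A_3})$. Write $D=D_{\overline{\mathcal A_3}}$.

If $val(\mathcal A_0)\le1/2$, Lemma 7.1 gives $val(\mathcal A_3)\le1/2$. Then $D(n)\le2$, and (1) follows from Theorem 6.1.

Otherwise fix $u$ with $a=P_{\mathcal A_0}(u)>1/2$. Let $L_i(\eta)$ be the least length of a pattern that $\mathcal A_i$ rejects with probability at most $\eta$. For large $j$, some $k=O(\log j)$ satisfies $2(2a)^{-k}\le1/j$. Lemma 7.2 then gives

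$$L_1(1/j)\le j^{O(1)}.$$

Next let $j\ge2$ and suppose that $L_i(1/j)$ is finite. Apply Lemma 7.2 to $\mathcal A_i$, with $k=j$ and with $1-1/j$ in place of $a$. Since $(1-1/j)^{-j}\le4$, we obtain a pattern $w$ with

$$|w|\le8j^2\,(L_i(1/j)+3),\qquad 0<1-P_{\mathcal A_{i+1}}(w)\le2^{3-j}.\tag{2}$$

For $i=1$, this gives $L_2(2^{3-j})\le j^{O(1)}$, and hence $L_2(1/j)\le(\log j)^{O(1)}$.

For $i=2$ and large $j$, the pattern in (2) therefore has length at most $j^2(\log j)^{C'}$, for a constant $C'\ge1$. For large $n$, take $j=\lfloor\sqrt n/(\log n)^{C'}\rfloor$. The pattern is then shorter than $n$, so $D(n)\ge2^{j-3}$. Theorem 6.1 gives the second property with $C=C'+1$.

The last assertion follows from Theorem 3.2(1). ∎

**Corollary 7.1.** *Let $\mathcal C$ be a decidable, or merely recursively enumerable, set of learnable types. Then some type outside $\mathcal C$, with total functions and one confusable pair, is learnable with $O(n)$ queries.*

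PROOF. Otherwise the type constructed in Theorem 7.1 would belong to $\mathcal C$ exactly when the automaton has value at most $1/2$. These automata would be recursively enumerable. So are those of larger value, by searching for a suitable word. This contradicts Theorem 3.2(1). ∎

A single application of $R$ turns the value of an automaton into the exponent of a query complexity.

**Lemma 7.3.** *Let $D=D_{\overline{R(\mathcal A)}}$. If $val(\mathcal A)=2^{-1/d}$ with $d>1$, then $D(n)=n^{d-1+o(1)}$. Moreover, $D$ is polynomially bounded if and only if $val(\mathcal A)<1$.*

PROOF. Lemma 7.1 gives $D(n)\le2^dn^{d-1}$ whenever $val(\mathcal A)\le2^{-1/d}$.

Conversely, let $d'>1$ satisfy $a=2^{-1/d'}<val(\mathcal A)$, and fix $u$ with $P_{\mathcal A}(u)\ge a$. The largest $k$ with $2k^2a^{-k}(|u|+3)<n$ is $(d'-o(1))\log n$. Lemma 7.2 gives

$$D(n)\ge(2a)^k/2=n^{d'-1-o(1)}.$$

Let $d'$ tend to $d$, or to infinity if the value is $1$. ∎

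**Example 7.1.** Let $\mathcal A$ accept exactly $01$, $10$ and $11$, so that its value is $3/4$. By Lemma 7.3 and Theorem 6.1, the optimal worst-case expected number of queries for the type $\Phi(\overline{R(\mathcal A)})$ is $n^{\theta+o(1)}$, where $\theta=1/\log(4/3)-1=1.409\ldots$

To locate learnability in the arithmetical hierarchy, we need an upper bound valid for all types. Let $\kappa_\Phi(n)$ be the least number of queries within which a deterministic strategy is sure to obtain "yes" or a counterexample longer than $n$, for all targets with at most $n$ states and all oracles.

**Lemma 7.4.** *The number $\kappa_\Phi(n)$ is computable from $\Phi$ and $n$. The type $\Phi$ is learnable if and only if $\kappa_\Phi$ is polynomially bounded.*

PROOF. Up to isomorphism there are finitely many candidate targets. Consider the game whose positions are the sets of candidates consistent with the answers so far. Only finitely many moves need to be considered.

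A value query matters only through the partition of the candidates that it induces. Run all candidates in parallel, recording which have blocked and, for each pair, whether their outputs have differed. This is a finite automaton whose state determines the partition. A reachability search lists all the partitions, with a query for each.

For a conjecture, the answers that prolong the game are counterexamples of length at most $n$. These are unchanged if the conjecture is replaced by its unfolding to depth $n$, and there are finitely many such unfoldings.

Conjecturing every candidate ends the game. Hence $\kappa_\Phi(n)$ is finite, and backward induction computes it together with an optimal strategy.

If $\Phi$ is learnable with polynomial $\pi$, then $\kappa_\Phi(n)\le\pi(2n)+1$. Conversely, consider the following learner. At stage $j=1,2,\dots$, it plays the optimal strategy for size $j$, abandoning it if no candidate remains. It then conjectures the $j$-th DSXM of a fixed enumeration, which ensures termination.

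For an $n$-state target, a stage $j\ge n$ produces "yes" or a counterexample longer than $j$. The stage number therefore never exceeds $\max(n,\ell)$. The number of queries asked is at most $\sum_{j\le n+\ell}(\kappa_\Phi(j)+1)$, which is polynomially bounded if $\kappa_\Phi$ is. ∎

**Theorem 7.2.** *The set of learnable types is $\Sigma^0_2$-complete. It remains so for types with six inputs, total functions and one confusable pair.*

PROOF. By Lemma 7.4, learnability is equivalent to $\exists d\,\forall n\ge1:\ \kappa_\Phi(n)\le(n+1)^d$, and the inequality is decidable. This gives membership in $\Sigma^0_2$.

By Theorem 6.1 and Lemma 7.3, $\Phi(\overline{R(\mathcal A)})$ is learnable exactly when $val(\mathcal A)<1$. Hardness follows from Lemma 6.1 and Theorem 3.2(2). ∎

## 8. Conclusions

For a fixed type, with conjectures of that type, output-distinguishability can be relaxed to bounded ambiguity while retaining polynomial-time learning. Linear ambiguity gives no such guarantee. Learnable types of unbounded ambiguity do exist, but no algorithm recognises or even enumerates exactly the learnable types, and one confusable pair of functions is enough to cause this.

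Two questions remain open. The first is whether the hard case of Theorem 7.1 can be raised from $2^{n^{1/2-o(1)}}$ to $2^{\Omega(n)}$. The second is whether learnability is decidable for types of polynomial ambiguity, since the types of section 6 are exponentially ambiguous.
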